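# How weak can the perturbation be? Optimal pointwise bounds for multi-overlaps in random ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Ising ferromagnets on $n$ spins with independent random couplings of total variance $O(n)$, Barbier, Chan and Macris proved that all multi-overlaps concentrate once a one-body perturbation is added and its parameters are averaged over. We determine how weak the perturbation can be when no such average is taken, assuming only that the couplings are independent and non-negative. For pair interactions and a perturbation of total strength $s\ge1$, the worst-case variance of each fixed multi-overlap has order $1/s$. With multi-spin interactions of total weight at most $r$, in a uniform field $s/n\le 1/20$, the order becomes $\min\{1,\,1/s+r^2/s^2\}$. In both cases we construct models whose thermal and disorder fluctuations each attain this order. We also treat the critical Ising model on the sparse Erdős–Rényi graph in a field $n^{-3/4}\ll h\ll1$, where the relative sample-to-sample variance of each fixed multi-overlap has order $1/(nh^{4/3})$.

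**Contents**

1. Introduction
2. Weakly perturbed ferromagnets and optimal overlap bounds
3. Proofs of the upper and lower bounds

Appendix A. Two technical lemmas

## 1 Introduction

The replica and cavity methods describe a disordered spin system through its multi-overlaps $Q_k=n^{-1}\sum_i\sigma_i^{(1)}\cdots\sigma_i^{(k)}$, formed from $k$ independent samples of the Gibbs measure [1]. Replica symmetry asks that these quantities be asymptotically constant. Since several phases may coexist, one usually proves this only after perturbing the Hamiltonian. The perturbation changes the system under study, so it matters how small it can be.

For the Gaussian random field Ising model, Chatterjee [2] proved concentration of $Q_2$ at almost all parameters. Itoi and Utsunomiya [3] extended this to other short-range models satisfying the FKG inequality. In the random field model self-averaging can fail at field strength $n^{-1/2}$ [4]. Pinning lemmas [5, 6] need only a slowly growing number of modified spins, but they control the thermal fluctuations alone.

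Barbier, Chan and Macris [7] controlled both the thermal and the disorder fluctuations of every $Q_k$ in random multi-spin ferromagnets. They add a uniform field $h_0$ and about $n^\theta$ Poisson fields, with $\theta>1/2$. After integration over $h_0$ and the Poisson intensity, their variance bound is $O(n^{-1/8})$ at best. For pair interactions, a routine combination of the Griffiths–Hurst–Sherman and Efron–Stein inequalities removes the integration and gives $O(1/(nh_0^2))$. Both arguments need a perturbation of total strength much larger than $\sqrt n$, the scale on which the logarithm of the partition function fluctuates. Coja-Oghlan et al. [8] have remarked that such a perturbation may distort the limit law of the free energy.

Here we find the threshold for concentration without any average over the perturbation parameters. For pair interactions there is no barrier at $\sqrt n$. Any diverging total strength $s$ suffices, and the worst-case variance has order $1/s$. For $Q_2$, no perturbation of the same expected sup norm improves this order, whatever its form. Multi-spin interactions of total weight $r$ move the threshold for a weak uniform field to $s\gg 1+r$, and a three-spin example shows that this is exact. In particular, the integration in [7] cannot be removed in the generality of that paper.

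These extremal examples use strong deterministic couplings. We therefore also study a model with fixed couplings, the critical Ising model on the sparse Erdős–Rényi graph. Its limiting pressure is known from [9] and its infinite-volume critical exponents from [10]. Prodromidis and Sly [11] recently studied the limit law of its magnetization at zero field. We obtain the order of the disorder fluctuations of every multi-overlap in small fields, down to a constant multiple of $n^{-3/4}$. Throughout this range the disorder fluctuations of $Q_1$ saturate our general bound.

The upper bounds use the backbone expansion of Aizenman [12] and Aizenman and Fernández [13], where the deterministic sum rule (8) below essentially appears. Our observation is that Harris's inequality applies to this expansion term by term. The result is a Gaussian inequality in the spirit of Newman [14], but for disorder-averaged correlations. The passage from $Q_1$ to $Q_k$ modifies the monotonicity argument of [7, Lemma 9]. The lower bounds use the known phase coexistence in the three-spin Curie–Weiss model [15] and a projection argument in the style of Wehr and Aizenman [16].

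Section 2 gives the setting and the results, and Section 3 the proofs. Two computations are deferred to the appendix.

## 2 Weakly perturbed ferromagnets and optimal overlap bounds

For $\sigma\in\{\pm1\}^n$ and $X\subset\{1,\dots,n\}$, put $\sigma_X=\prod_{i\in X}\sigma_i$. We use the Hamiltonian $\mathcal H=\mathcal H_0+\mathcal H_{\rm pert}$ of [7], at inverse temperature one:

$$
\mathcal H_0(\sigma)=-\sum_{X\neq\emptyset}J_X\sigma_X,\qquad 
\mathcal H_{\rm pert}(\sigma)=-\sum_{i=1}^n(h_0+h_1\tau_i)\sigma_i .
$$

The $\tau_i$ are i.i.d. Poisson variables of mean $\alpha n^{\theta-1}$, independent of the couplings. We allow any $h_0,h_1,\alpha,\theta\in[0,1]$, possibly depending on $n$. The *strength* of the perturbation is

$$
s=\mathbb E\max_\sigma|\mathcal H_{\rm pert}(\sigma)|=nh_0+\alpha h_1n^\theta .
$$

**Condition A.** The couplings $J_X$ are independent and take values in $[0,\infty)$.

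In [7] it is also assumed that $\sum_X\operatorname{Var}J_X=O(n)$. Our upper bounds do not need this, while all our examples satisfy it. A *pair ferromagnet* is a model satisfying Condition A with $J_X=0$ for $|X|\ge3$. In general we measure the multi-spin part by its *weight*

$$
R=\sum_{|X|\ge3}|X|\tanh J_X .
$$

**Example 1 (Critical Erdős–Rényi ferromagnet).** Fix $J>0$. Each pair independently has coupling $J$ with probability $1/((n-1)\tanh J)$. All other couplings vanish, and the perturbation is a uniform field $h_0=h$, with $h_1=0$. This is the case $p=2$ of [7, Example 1] at its critical density.

Write $\langle-\rangle$ for the replicated Gibbs average, $\mathbb E$ for the average over all quenched variables, and $\langle f;g\rangle=\langle fg\rangle-\langle f\rangle\langle g\rangle$. Set

$$
m_i=\langle\sigma_i\rangle,\qquad \chi_{ij}=\langle\sigma_i;\sigma_j\rangle,\qquad q_k=\langle Q_k\rangle=\frac1n\sum_i m_i^k,\qquad \bar m=\mathbb Eq_1 .
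$$

The thermal, disorder and total fluctuations are

$$
T_k=\mathbb E\langle(Q_k-q_k)^2\rangle,\qquad D_k=\operatorname{Var}(q_k),\qquad V_k=T_k+D_k=\mathbb E\langle(Q_k-\mathbb Eq_k)^2\rangle\le1 .
$$

We begin with the upper bounds.

**Theorem 1 (Pointwise concentration for pair interactions).** *For every pair ferromagnet, all $n,k\ge1$ and all perturbation parameters with $s>0$,*

$$
V_k\le \frac{8k^2\,\bar m}{s}. \tag{1}
$$

*If $h_0>0$, then also*

$$
V_k\le\frac{k^2\,\bar m}{n\tanh h_0}. \tag{2}
$$

**Remark.** Either part of the perturbation suffices by itself, as soon as its strength diverges. The perturbation changes the logarithm of the partition function by at most $s$ in $L^1$. Thus $1\ll s\ll\sqrt n$ gives total concentration and leaves fluctuations of order $\sqrt n$ undisturbed. For $k=1$ the constant in (2) is optimal, as non-interacting spins show when $h_0\to0$.

**Theorem 2 (Pointwise concentration with multi-spin interactions).** *Assume Condition A and $nh_0\ge1$. Then for all $k\ge1$,*

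$$
V_k\le 68k^2\Big(\frac1{nh_0}+\frac{\mathbb ER^2}{(nh_0)^2}\Big).
$$

For fixed $k$, the worst-case orders given by these two theorems are exact.

**Theorem 3 (Matching examples).** *For each $k\ge1$ there is $c_k>0$ such that the following holds for all $n$.*

*(i) For any perturbation parameters with $s\ge1$, some pair ferromagnet has*

$$
\min(T_k,D_k)\ge c_k/s .
$$

*(ii) Let $h_1=0$ and $1/n\le h_0\le1/20$, so that $s=nh_0$. For any $r\ge0$, some ferromagnet with interactions of at most three spins and with $R\le r$ has*

$$
\min(T_k,D_k)\ge c_k\min\Big\{1,\ \frac1s+\frac{r^2}{s^2}\Big\}.
$$

*Both examples satisfy Condition A and $\sum_X\operatorname{Var}J_X\le n/4$.*

**Remark.** In the setting of (ii), a fixed $Q_k$ therefore concentrates uniformly over all models with Condition A and $R\le r$ if and only if $nh_0/(1+r)\to\infty$. This is a worst-case statement. Theorem 2 gives no decay for an individual model with $R$ of order $n$. We do not claim that the dependence on $k$ is optimal.

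One might hope to beat $1/s$ with a more elaborate perturbation. The next result allows it to have any number of bodies and any signs, and to be tailored to the model.

**Theorem 4 (Lower bound for arbitrary perturbations).** *Let $1\le s\le n/32$. There is a deterministic pair ferromagnet with the following property. If $\mathcal H_{\rm pert}$ is replaced by any random function $W(\sigma)$ with $\mathbb E\max_\sigma|W(\sigma)|\le s$, then $T_2\ge 1/(1100\,s)$.*

In the last theorem, $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $J$ and $k$.

**Theorem 5 (Critical fluctuations of all overlaps).** *Consider Example 1. For each $J>0$ and $k\ge1$ there is $A<\infty$ such that, whenever $An^{-3/4}\le h\le1/A$,*

$$
\mathbb E\langle Q_k\rangle\asymp h^{k/3},\qquad 
\frac{D_k}{(\mathbb E\langle Q_k\rangle)^2}\asymp\frac1{nh^{4/3}} .
$$

For $k=1$ this reads $D_1\asymp\bar m/(nh)$. So (2), including its factor $\bar m$, is attained up to a constant by the disorder fluctuations alone. Within the stated range, $\langle Q_k\rangle/\mathbb E\langle Q_k\rangle\to1$ in $L^2$ exactly when $hn^{3/4}\to\infty$.

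## 3 Proofs of the upper and lower bounds

### 3.1 Preliminary remarks

We use the following classical results.

- **GKS** [17]. If all couplings are non-negative, then $\langle\sigma_A\rangle\ge0$ and $\langle\sigma_A;\sigma_B\rangle\ge0$. Hence each $\langle\sigma_A\rangle$ is non-decreasing in each coupling.
- **Harris** [18]. Two bounded non-decreasing functions of independent real random variables have non-negative covariance.
- **GHS** [19]. For a pair ferromagnet, $\langle\sigma_x;\sigma_i\sigma_j\rangle\le m_i\chi_{jx}+m_j\chi_{ix}$. Hence $m_x$ is concave in $h_0\ge0$.
- **Lee–Yang** [20]. With non-negative pair couplings and no multi-spin terms, the partition function does not vanish when all fields have positive real part.

If $\operatorname{artanh}t$ is added to $J_X$, where $|t|<1$, the one-replica average $\langle f\rangle$ becomes

$$
\frac{\langle f\rangle+t\langle f\sigma_X\rangle}{1+t\langle\sigma_X\rangle}
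=\langle f\rangle+\frac{t\langle f;\sigma_X\rangle}{1+t\langle\sigma_X\rangle}. \tag{3}
$$

In Sections 3.1–3.3 we absorb the perturbation into the one-body couplings, which preserves Condition A. We write $t_X=\tanh J_X$ and $t_i=t_{\{i\}}$. Throughout, $M=\sum_i\sigma_i$.

**Lemma 6 (Reduction to the magnetization).** *Under Condition A, $V_k\le k^2V_1$.*

*Proof.* By GKS, $\langle\sigma_i\sigma_j\rangle^k-(m_im_j)^k\le k\chi_{ij}$. Summing gives $T_k\le kT_1$, as in [7]. The functions $x\mapsto kx\pm x^k$ are non-decreasing on $[0,1]$, so $kq_1\pm q_k$ are non-decreasing in every coupling. By Harris,

$$
k^2D_1-D_k=\operatorname{Cov}(kq_1+q_k,\ kq_1-q_k)\ge0.\qquad\square
$$

### 3.2 Pair interactions: Proof of Theorem 1

Let $\mathcal E$ be the family of all singletons and pairs. For $\eta\subset\mathcal E$, let $\partial\eta$ be the set of vertices that belong to an odd number of members of $\eta$. For $F\subset\mathcal E$, let $\langle-\rangle_F$ be the Gibbs average with the couplings outside $F$ set to zero. The high-temperature expansion is

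$$
\langle\sigma_A\rangle_F=\frac{Z_F(A)}{Z_F(\emptyset)},\qquad 
Z_F(A)=\sum_{\eta\subset F:\ \partial\eta=A}\ \prod_{X\in\eta}t_X .
$$

Given $\eta$ and a vertex $x$, start a walker at $x$. At its current vertex it tests the untested pairs containing that vertex, in lexicographic order. As soon as it finds a pair in $\eta$, it crosses that pair and repeats the procedure. It stops when its current vertex has no untested pair left.

Call the resulting trail $\omega$ and its endpoint $z=z(\omega)$. Let $\Omega_x$ be the non-random set of trails that can arise. The trail determines which pairs were tested, and $\eta$ produces $\omega$ exactly when the tested pairs lying in $\eta$ are those of $\omega$. Let $F_\omega$ be $\mathcal E$ with the tested pairs and the singleton $\{z\}$ removed. No member of $F_\omega$ contains $z$.

Suppose that $\partial\eta=\{x\}\triangle B$, for an arbitrary vertex set $B$. We have $\partial\omega=\{x\}\triangle\{z\}$. Hence $\partial(\eta\cap F_\omega)$ equals $B$ if $\{z\}\in\eta$, and $B\triangle\{z\}$ otherwise. This set cannot contain $z$. So $\{z\}\in\eta$ exactly when $z\notin B$, and in both cases $\partial(\eta\cap F_\omega)=B\setminus\{z\}$. Summing over $\eta\cap F_\omega$ gives

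$$
\langle\sigma_x\sigma_B\rangle=\sum_{\omega\in\Omega_x}w_\omega\; t_{z}^{\,\mathbf 1(z\notin B)}\,\langle\sigma_{B\setminus\{z\}}\rangle_{F_\omega},
\qquad 
w_\omega=\frac{Z_{F_\omega}(\emptyset)}{Z_{\mathcal E}(\emptyset)}\prod_{e\in\omega}t_e . \tag{4}
$$

The weight $w_\omega\in[0,1]$ is non-increasing in each $J_X$ with $X\in F_\omega$, because GKS gives

$$
\frac{\partial}{\partial J_X}\ln\frac{Z_{F_\omega}(\emptyset)}{Z_{\mathcal E}(\emptyset)}=\langle\sigma_X\rangle_{F_\omega}-\langle\sigma_X\rangle\le0 . \tag{5}
$$

Define

$$
K_{xy}=\sum_{\omega\in\Omega_x:\ z(\omega)=y}w_\omega . \tag{6}
$$

**Lemma 7 (A disorder-averaged Gaussian inequality).** *For every pair ferromagnet, vertex $x$ and vertex set $B$,*

$$
\mathbb E\langle\sigma_x\sigma_B\rangle\le \mathbb Em_x\;\mathbb E\langle\sigma_B\rangle+\sum_{y\in B}\mathbb EK_{xy}\;\mathbb E\langle\sigma_{B\setminus\{y\}}\rangle . \tag{7}
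$$

*Moreover, for every realization of the couplings,*

$$
\sum_yK_{xy}\,t_y=m_x . \tag{8}
$$

*Proof.* Identity (8) is (4) with $B=\emptyset$. For (7), fix $\omega$ and condition on the couplings outside $F_\omega$, which include the field at $z$. As a function of the remaining couplings, $w_\omega t_z^{\mathbf 1(z\notin B)}$ is non-increasing by (5). The factor $\langle\sigma_{B\setminus\{z\}}\rangle_{F_\omega}$ is non-decreasing, and it does not depend on the conditioned couplings. Harris and then GKS give

$$
\mathbb E\big[w_\omega t_z^{\mathbf 1(z\notin B)}\langle\sigma_{B\setminus\{z\}}\rangle_{F_\omega}\big]
\le\mathbb E\big[w_\omega t_z^{\mathbf 1(z\notin B)}\big]\;\mathbb E\langle\sigma_{B\setminus\{z\}}\rangle .
$$

Sum over $\omega$. By (8), the trails with $z\notin B$ contribute at most the first term of (7). The others give the second term. $\square$

Taking $B=\{y\}$, with $y=x$ allowed, and summing over $x,y$ yields

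$$
V_1\le\frac1{n^2}\sum_{x,y}\mathbb EK_{xy}. \tag{9}
$$

Since $t_y\ge\tanh h_0$, the sum rule (8) and Lemma 6 prove (2).

For (1), let $K^0_{xy}$ and $m_y^0$ be the values of $K_{xy}$ and $m_y$ when the field at $y$ is set to zero. They are independent of $t_y$. In (6), $t_y$ enters only through the denominator $Z_{\mathcal E}(\emptyset)$, so $K_{xy}=K^0_{xy}/(1+t_ym_y^0)$. Consequently

$$
\mathbb E[K_{xy}t_y]\ge\tfrac12\,\mathbb EK^0_{xy}\,\mathbb Et_y\ge\tfrac12\,\mathbb EK_{xy}\,\mathbb Et_y .
$$

Put $\nu=\alpha n^{\theta-1}\le1$. We have $\mathbb Et_y\ge\tanh h_0\ge\frac34h_0$ and $\mathbb Et_y\ge(1-e^{-\nu})\tanh h_1\ge\frac38\nu h_1$. Hence $s/n=h_0+\nu h_1\le4\,\mathbb Et_y$. Now (8) gives $\sum_y\mathbb EK_{xy}\le(8n/s)\,\mathbb Em_x$, and (9) with Lemma 6 proves (1). $\square$

### 3.3 Multi-spin interactions: Proof of Theorem 2

We need one more consequence of (4).

**Lemma 8 (Growth of correlations with the field).** *In every realization of a pair ferromagnet, $h_0^{-|A|}\langle\sigma_A\rangle$ is non-increasing in $h_0\in(0,\infty)$. In particular,*

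$$
\sum_y\chi_{xy}=\frac{\partial m_x}{\partial h_0}\le\frac{m_x}{h_0}. \tag{10}
$$

*Proof.* We use induction on $|A|$, the case $A=\emptyset$ being trivial. Choose $x\in A$ and apply (4) with $B=A\setminus\{x\}$. After division by $h_0^{|A|}$, each term is a product of three non-negative, non-increasing functions of $h_0$.

The first is $w_\omega$. Here we use (5), and the fact that $t_z$ appears only in the denominator. The second is $t_z^{\mathbf 1(z\notin B)}/h_0$, which is non-increasing by concavity of $\tanh$. The third is $h_0^{-|B|}\langle\sigma_{B\setminus\{z\}}\rangle_{F_\omega}$. The induction hypothesis applies to it, because $z$ is isolated in $F_\omega$ and every other vertex keeps its field. $\square$

Fix the disorder and write $h=h_0$. A superscript $\circ$ denotes the pair ferromagnet obtained by deleting all couplings with $|X|\ge3$. Up to a constant independent of $h$, the logarithm of the ratio of the two partition functions is

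$$
g(h)=\ln\Big\langle\prod_{|X|\ge3}(1+t_X\sigma_X)\Big\rangle^{\!\circ}
=\ln\sum_{\eta}\Big(\prod_{X\in\eta}t_X\Big)\langle\sigma_{\partial\eta}\rangle^\circ .
$$

Here $\eta$ ranges over families of sets of size at least three. Let $\pi$ be the probability measure proportional to the terms of this sum. If $a_X\in[0,1]$ is the mean of $\sigma_X$ in the full model with $J_X$ deleted, then $\pi(X\in\eta)=t_Xa_X/(1+t_Xa_X)\le t_X$. GKS and Lemma 8 therefore give

$$
0\le g'(h)\le\frac1h\sum_\eta\pi(\eta)\,|\partial\eta|\le\frac Rh .
$$

Let $Y=M-\langle M\rangle^\circ$ and $|\lambda|\le h/2$. By (10), the thermal variance of $M$ in the pair model is at most $2n/h$ at all fields above $h/2$. Taylor's formula gives

$$
\ln\langle e^{\lambda Y}\rangle=\ln\langle e^{\lambda Y}\rangle^\circ+g(h+\lambda)-g(h)\le\frac{\lambda^2n}{h}+\frac{2|\lambda|R}{h}.
$$

Choose $|\lambda|=h/(2(\sqrt{nh}+R))$, which is allowed because $nh\ge1$. With $u=\sqrt{nh}/(\sqrt{nh}+R)$, the right side equals $u^2/4+1-u\le1$. Hence $1+\lambda^2\langle Y^2\rangle/2\le\langle\cosh\lambda Y\rangle\le e$, so that

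$$
\langle(Q_1-q_1^\circ)^2\rangle\le\frac{4}{n^2\lambda^2}\le\frac{32\,(nh+R^2)}{(nh)^2}.
$$

By (2), $\operatorname{Var}(q_1^\circ)\le2/(nh)$. Thus

$$
V_1\le2\,\mathbb E\langle(Q_1-q_1^\circ)^2\rangle+2\operatorname{Var}(q_1^\circ)\le\frac{68}{nh}+\frac{64\,\mathbb ER^2}{(nh)^2}.
$$

Lemma 6 completes the proof. $\square$

### 3.4 The extremal examples: Proofs of Theorems 3 and 4

A *block* is a set of spins joined along a path by deterministic couplings $\Lambda$. As $\Lambda\to\infty$ with everything else fixed, each block becomes a single spin whose field is the sum of the fields in the block. By dominated convergence, $T_k$ and $D_k$ tend to their values in this limit. For Theorem 3 we may therefore compute at $\Lambda=\infty$, and then take $\Lambda$ finite at the cost of a factor two.

*Proof of Theorem 3(i).* Since $1\le s\le2n$, the integer $N=\lceil s/2\rceil$ is at most $\min(n,s)$. Divide the spins into $N$ blocks of sizes $L_a\le2n/N$. On one spin of block $a$, put an independent field $\xi_a$, uniform on $\{0,1\}$.

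The total perturbing field $S_a$ on that block has mean $L_as/n\le4$, so $\mathbb P(S_a\le8)\ge1/2$. The blocks are independent, with magnetizations $\mu_a=\tanh(\xi_a+S_a)$. Hence

$$
T_k=\sum_a\frac{L_a^2}{n^2}\,\mathbb E(1-\mu_a^{2k}),\qquad D_k=\sum_a\frac{L_a^2}{n^2}\operatorname{Var}(\mu_a^k).
$$

We have $\mathbb E(1-\mu_a^{2k})\ge\frac12(1-\tanh^29)$. Conditioning on $S_a$ gives

$$
\operatorname{Var}(\mu_a^k)\ge\frac18\min_{0\le x\le8}\big(\tanh^k(x+1)-\tanh^kx\big)^2>0 .
$$

Finally, $\sum_aL_a^2/n^2\ge1/N\ge1/s$. $\square$

*Proof of Theorem 3(ii).* Take $N_0$ from Lemma 11 in the appendix, and set

$$
N=\lfloor\min(r/3,s)\rfloor,\qquad L=\Big\lfloor\frac1{20h_0}\Big\rfloor\ge\frac1{40h_0}.
$$

If $N<N_0$, then $\min(1,r^2/s^2)\le9N_0^2/s$, and part (i) suffices. Assume $N\ge N_0$.

Form $N$ blocks of size $L$, which is possible since $NL\le n$, and leave the other spins uncoupled. Each block feels the field $b=Lh_0\le1/20$. Choose one representative in each block. Give every triple of representatives the coupling $6\beta/N^2$, with $\beta\in[0,1]$ from Lemma 11. Then $R\le3N\le r$, and the block spins $\zeta_a$ satisfy

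$$
\langle\zeta_a;\zeta_{a'}\rangle\ge2^{-8}\quad\text{for all }a,a'. \tag{11}
$$

Now add a single random field $\xi$, uniform on $\{0,1\}$, to the first representative.

We use $(x+\delta)^k-x^k\ge\delta^k$ for $x,\delta\ge0$. When $\xi=0$, (11) and GKS show that the thermal variance of $Q_k$ is at least $2^{-8k}(NL/n)^2$. By (3) and (11), changing $\xi$ from $0$ to $1$ raises every block magnetization by at least $2^{-10}$. It therefore raises $q_k$ by at least $2^{-10k}NL/n$. Thus

$$
\min(T_k,D_k)\ge2^{-20k-2}\Big(\frac{NL}{n}\Big)^2,\qquad \frac{NL}n\ge\frac N{40s}\ge\frac{\min(1,r/s)}{240}.
$$

The better of this example and the one in part (i) gives the claim. $\square$

*Proof of Theorem 4.* Divide the spins into $N=\lceil32s\rceil\le n$ blocks of sizes at least $n/(2N)$, with no other couplings. For any probability measure on spins, the matrix $\chi$ is positive semidefinite. Hence

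$$
\langle(Q_2-q_2)^2\rangle=\frac1{n^2}\sum_{i,j}(\chi_{ij}^2+2\chi_{ij}m_im_j)\ge\frac1{n^2}\sum_{i,j}\chi_{ij}^2 . \tag{12}
$$

With probability at least $1/2$ we have $\max|W|\le2s$. Fix such a $W$, and first take $\Lambda=\infty$.

The law of the block spins has density at most $e^{4s}$ with respect to the uniform law, so its relative entropy is at most $4s$. Let $\mu_a$ be the block magnetizations. Superadditivity of relative entropy over a product reference measure, together with Pinsker's inequality, gives $\sum_a\mu_a^2\le8s$. Keeping only the terms with $i,j$ in the same block bounds (12) below by

$$
\frac1{4N^2}\sum_a(1-\mu_a^2)^2\ge\frac{N-16s}{4N^2}\ge\frac1{8N}.
$$

For finite $\Lambda$, the configurations that are not constant on blocks have Gibbs probability at most $2^ne^{4s-2\Lambda}$. So one finite $\Lambda$ gives the lower bound $1/(16N)$ for all such $W$. It follows that $T_2\ge1/(32N)\ge1/(1100s)$. $\square$

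### 3.5 The critical random graph: Proof of Theorem 5

We first bound the moments of the local magnetizations and then identify their scale. The last two steps bound $D_k$ from below and above through the effect of single edges.

Let $G$ be the random graph, $t=\tanh J$, and $\rho=1/((n-1)t)$ the edge probability. Write $d_i$ for the degrees, whose moments are bounded uniformly in $n$. Write $\|\cdot\|_\ell$ for the $L^\ell$ norm under $\mathbb E$. Constants $c,C>0$ may depend on $J,k,\ell$. We assume that $n$ is large and $n^{-3/4}\le h\le1$, and we put

$$
\mu=\bar m+\frac1{nh}\le2 .
$$

Since $\bar m\ge\tanh h$, we have $h\le2\mu$.

For a pair $e$, let $\Delta_ef=f(G+e)-f(G-e)$. Applying (3) with $\pm t$ shows that, whether or not $e\in G$,

$$
\frac t2\,\langle\sigma_x;\sigma_e\rangle\le\Delta_em_x\le\frac t{1-t}\,\langle\sigma_x;\sigma_e\rangle . \tag{13}
$$

Let $j_1<\dots<j_{d_1}$ be the neighbours of vertex $1$. Let $G_0$ be $G$ without the edges at $1$, and let $G_a=G_{a-1}+\{1,j_a\}$. A graph in a superscript or subscript indicates where an average is computed. By (3),

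$$
m_1^{G_a}\big(1+t\langle\sigma_1\sigma_{j_a}\rangle_{G_{a-1}}\big)=m_1^{G_{a-1}}+t\,m_{j_a}^{G_{a-1}} .
$$

Summing over $a$ gives the exact cavity identity

$$
m_1=\tanh h+U-U',\qquad U=t\sum_am_{j_a}^{G_{a-1}},\qquad U'=t\sum_am_1^{G_a}\langle\sigma_1\sigma_{j_a}\rangle_{G_{a-1}} . \tag{14}
$$

We record two further facts. If $j\sim1$, then (3) gives

$$
m_1\le m_1^{G-1j}+t\,m_j^{G-1j}. \tag{15}
$$

If the $f_j$ are non-decreasing functions of the graph, independence of the edges gives

$$
t\,\mathbb E\sum_{j\sim1}f_j(G-1j)\le\frac1{n-1}\sum_{j\ne1}\mathbb Ef_j(G). \tag{16}
$$

#### Step 1: Moments of the local magnetizations

**Lemma 9.** *For every integer $\ell\ge2$, $\|q_1\|_\ell\le C\mu$ and $\|m_1\|_\ell\le C\mu$.*

*Proof.* Put $a_\ell=\mathbb E\langle Q_1^\ell\rangle$. Apply (7) with $\sigma_B=\sigma_{y_1}\cdots\sigma_{y_\ell}$. By GKS, the sum over $y\in B$ is at most

$$
\sum_{i=1}^\ell\mathbb EK_{xy_i}\;\mathbb E\Big\langle\prod_{j\ne i}\sigma_{y_j}\Big\rangle .
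$$

Summing over $x,y_1,\dots,y_\ell$ and using (8) yields

$$
a_{\ell+1}\le\bar m\,a_\ell+\frac{\ell\,\bar m}{n\tanh h}\,a_{\ell-1}\le\mu a_\ell+\ell\mu^2a_{\ell-1}.
$$

So $a_\ell\le C\mu^\ell$. Jensen's inequality for even exponents proves the first claim.

Next, $G_{a-1}\subset G-1j_a$. Multiply (14) by $m_1^{\ell-1}$, drop $U'$, and use (15) and (16):

$$
\mathbb Em_1^\ell\le h\,\mathbb Em_1^{\ell-1}+\mathbb E\big[(m_1+tm_2)^{\ell-1}m_2\big].
$$

Expand the last power. The term without $m_1$ contributes $t^{\ell-1}\mathbb Em_1^\ell$. For $1\le i\le\ell-1$, Hölder's inequality and symmetry give

$$
\mathbb E[m_1^im_2^{\ell-i}]\le\mathbb E[m_1^{\ell-1}m_2]\le2\,\mathbb E[m_1^{\ell-1}q_1]\le2\|m_1\|_\ell^{\ell-1}\|q_1\|_\ell .
$$

Therefore $(1-t)\|m_1\|_\ell\le h+2^\ell\|q_1\|_\ell\le C\mu$. $\square$

#### Step 2: The critical isotherm in finite volume

**Lemma 10.** *There is $A_0=A_0(J)$ such that, for $A_0n^{-3/4}\le h\le1$ and every integer $\ell\ge1$,*

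$$
c\,h^{1/3}\le\bar m\le\|m_1\|_\ell\le C\,h^{1/3}.
$$

*Proof.* Let $\bar m_0=\mathbb Em_2^{G_0}$. By (13), GHS, (10) and GKS, passing from $G_{a-1}$ to $G_a$ raises $\sum_xm_x$ by at most $Cm_1m_{j_a}/h$. Symmetry and Lemma 9 give $\mathbb E\sum_{j\sim1}m_1m_j\le\mathbb E[d_1m_1^2]\le C\mu^2$. Hence

$$
0\le\bar m-\bar m_0\le\frac{C\mu^2}{nh}\le C\mu^3 . \tag{17}
$$

The graph $G_0$ is independent of the edges at $1$. So GKS and (16) give $\bar m_0\le\mathbb EU\le\bar m$. Taking expectations in (14), we obtain

$$
\tanh h-C\mu^3\le\mathbb EU'\le\tanh h . \tag{18}
$$

By (15), (16), symmetry, (10) and Lemma 9,

$$
\mathbb EU'\le\mathbb E\big[(m_1+m_2)\langle\sigma_1\sigma_2\rangle\big]
\le\frac2{n-1}\,\mathbb E\big[m_1\langle\sigma_1M\rangle\big]
\le4\,\mathbb E\Big[m_1^2\Big(q_1+\frac1{nh}\Big)\Big]\le C\mu^3 .
$$

With (18), this gives $\mu\ge ch^{1/3}$. Since $1/(nh)\le A_0^{-4/3}h^{1/3}$, the lower bound on $\bar m$ follows for large $A_0$.

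For the upper bound, keep only the term $a=2$ in $U'$. It is present with probability $\mathbb P(d_1\ge2)\ge c$. By GKS and $m_1^{G_1}\ge t\,m_{j_1}^{G_0}/2$, it is at least

$$
\frac{t^3}{4}\big(m_{j_1}^{G_0}\big)^2m_{j_2}^{G_0}.
$$

Conditioning on the neighbours of $1$ and applying Harris gives $\mathbb EU'\ge c\,\bar m_0^3$. By (18), $\bar m_0\le Ch^{1/3}$. Then (17) and $\mu\le2$ give $\mu\le Ch^{1/3}+C/(nh)\le Ch^{1/3}$. Lemma 9 finishes the proof. $\square$

Since $\mathbb E\langle Q_k\rangle=\mathbb Em_1^k$, this proves the first assertion of Theorem 5. It remains to show that $D_k\asymp h^{(2k-4)/3}/n$.

#### Step 3: Lower bound on the disorder fluctuations

The centred edge indicators are orthogonal. Bessel's inequality, Cauchy–Schwarz and symmetry give

$$
D_k\ge\rho(1-\rho)\sum_e(\mathbb E\Delta_eq_k)^2\ge\frac{c\,S^2}{n^3},\qquad S=\mathbb E\sum_e\Delta_e(m_1^k), \tag{19}
$$

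where $e$ runs over all pairs. Let dots denote derivatives in $h$. Since $\sum_e\sigma_e=(M^2-n)/2$,

$$
\sum_e\langle\sigma_1;\sigma_e\rangle=\tfrac12\langle\sigma_1;M^2\rangle=nq_1\dot m_1+\tfrac12\ddot m_1 .
$$

Lemma 12 in the appendix gives $|\ddot m_1|\le4m_1/h^2$. Also $\Delta_e(m_1^k)\ge m_1^{k-1}\Delta_em_1$. Thus (13) implies

$$
S\ge\frac t2\Big(n\,\mathbb E[m_1^{k-1}q_1\dot m_1]-\frac{2\,\mathbb Em_1^k}{h^2}\Big). \tag{20}
$$

For $L>1$, concavity and monotonicity give $\dot m_1(h)\ge(m_1(Lh)-m_1(h))/(Lh)$. Apply Harris to the first resulting term and Hölder to the second. If $Lh\le1$, Lemma 10 yields

$$
\mathbb E[m_1^{k-1}q_1\dot m_1]\ge\frac{\bar m(h)^k\,\bar m(Lh)-\mathbb Em_1(h)^{k+1}}{Lh}
\ge\frac{cL^{1/3}-C}{L}\,h^{(k-2)/3},
$$

with $c,C$ independent of $L$. Fix $L$ so that $cL^{1/3}>C$. Then (20) becomes

$$
S\ge nh^{(k-2)/3}\Big(c-\frac{C}{nh^{4/3}}\Big).
$$

Choose $A\ge\max(A_0,L)$ so large that the bracket is at least $c/2$. By (19), $D_k\ge c\,h^{(2k-4)/3}/n$.

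#### Step 4: Upper bound on the disorder fluctuations

Put $b_j=\sum_x\chi_{jx}m_x^{k-1}$. For an edge $e=\{i,j\}$ of $G$, (13) and GHS give

$$
0\le\Delta_eq_k\le\frac kn\sum_xm_x^{k-1}\Delta_em_x\le\frac Cn(m_ib_j+m_jb_i).
$$

The Efron–Stein inequality states that $D_k\le\rho(1-\rho)\sum_e\mathbb E(\Delta_eq_k)^2$. Since $\Delta_eq_k$ does not depend on whether $e$ is present, the right side is at most $\mathbb E\sum_{e\in G}(\Delta_eq_k)^2$. Two applications of Cauchy–Schwarz then give

$$
D_k\le\frac C{n}\,\mathbb E[d_1m_1^4]^{1/2}\,\mathbb E[d_1b_1^4]^{1/2}\le\frac Cn\|m_1\|_8^2\,\|b_1\|_8^2 . \tag{21}
$$

By Hölder and (10),

$$
b_j^8\le\Big(\frac{m_j}h\Big)^7\sum_x\chi_{jx}m_x^{8k-8}\le h^{-7}\sum_x\chi_{jx}\big(m_j^{8k-1}+m_x^{8k-1}\big).
$$

Sum over $j$, and use (10) and the symmetry of $\chi$. This gives $\sum_jb_j^8\le2h^{-8}\sum_jm_j^{8k}$. By Lemma 10, $\|b_1\|_8\le Ch^{k/3-1}$. Substituting in (21) gives $D_k\le Ch^{(2k-4)/3}/n$, which completes the proof of Theorem 5. $\square$

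## Appendix A: Two technical lemmas

### A.1 Tuning the three-spin Curie–Weiss model to coexistence

The phase diagram of this model is known [15]. We give a direct proof of the finite-volume statement used above.

**Lemma 11.** *There is an integer $N_0$ such that, for all $N\ge N_0$ and $b\in[0,1/20]$, some $\beta\in[0,1]$ has the following property. Under the measure on $\{\pm1\}^N$ with weights*

$$
\exp\Big(\frac{6\beta}{N^2}\sum_{a<a'<a''}\zeta_a\zeta_{a'}\zeta_{a''}+b\sum_a\zeta_a\Big),
$$

*we have $\langle\zeta_a;\zeta_{a'}\rangle\ge2^{-8}$ for all $a,a'$.*

*Proof.* Denote the measure by $P$ and put $u=N^{-1}\sum_a\zeta_a$. The exponent equals $N(\beta u^3+bu)+O(1)$. By Stirling's formula, each possible value of $u$ has probability proportional to $\exp(N\phi(u)+O(\ln N))$, uniformly in $\beta$ and $b$, where

$$
\phi(u)=\beta u^3+bu-\int_0^u\operatorname{artanh}v\,dv .
$$

A maximizer in $[1/4,1/2]$ would satisfy $\phi'(u)=0$ and $\phi''(u)\le0$. It would follow that

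$$
b=\operatorname{artanh}u-3\beta u^2\ge u-\frac{u}{2(1-u^2)}\ge\frac u3\ge\frac1{12},
$$

which is false. By compactness, $P(1/4\le u\le1/2)\to0$ uniformly in $\beta$ and $b$.

At $\beta=0$ we have $P(u>1/2)\to0$. At $\beta=1$ we have $\phi(1)\ge1-\ln2>0.3$, while $\phi(u)\le u^3-u^2/2+b\le1/20$ for $u\le1/2$. So in that case $P(u>1/2)\to1$. Both limits are uniform in $b$.

For large $N$, continuity provides a $\beta$ with $P(u>1/2)=1/2$, and then $P(u<1/4)\ge1/4$. Hence $\langle u;u\rangle\ge\frac12\cdot\frac14\cdot\frac1{16}=2^{-7}$. By symmetry and GKS, $\langle u;u\rangle\le1/N+\langle\zeta_1;\zeta_2\rangle$. For $N\ge2^8$ this proves the claim when $a\ne a'$. The case $a=a'$ follows by Cauchy–Schwarz. $\square$

### A.2 A consequence of the Lee–Yang theorem

**Lemma 12.** *For a pair ferromagnet in a uniform field $h>0$, we have $|\ddot m_1(h)|\le4m_1(h)/h^2$.*

*Proof.* By Lee–Yang, $m_1(z)$ is analytic for $\operatorname{Re}z>0$. Adding a field $v$ with $\operatorname{Re}v>0$ at site $1$ multiplies the partition function by $\cosh v+m_1(z)\sinh v$. This factor cannot vanish, again by Lee–Yang. As $v$ varies, $-\coth v$ covers the open left half-plane except for $-1$. So $m_1$ omits that punctured half-plane. Its image is connected and contains $m_1(h)>0$, so it omits $-1$ as well.

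Thus $\operatorname{Re}m_1\ge0$ on the disc $|z-h|<h$. Carathéodory's coefficient inequality bounds the $j$-th Taylor coefficient at $h$ by $2m_1(h)/h^j$ in modulus. Take $j=2$. $\square$
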